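# Weighted Hop-Bounded Shortest Paths from $k$ Sources in $(k+h)\,n^{o(1)}$ Randomized Rounds, with Constant Hop Slack

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an unweighted directed network, shortest paths with at most $h$ edges from $k$ sources can be pipelined in $k+h$ CONGEST rounds. We extend this bound, up to a factor $n^{o(1)}$ and with constant slack in the hop bound, to polynomially bounded integer weights without negative cycles. For every source and node, our randomized algorithm computes a value between the best weight achievable with $8h$ edges and the best weight achievable with $h$ edges. This value is the exact distance whenever some shortest path has at most $h$ edges. Without hop slack, $\Omega(kh)$ rounds are needed.

For the same weights, we obtain exact distances from $k\ge n^{1/3}$ sources in $\sqrt{nk}\,n^{o(1)}+O(D_u)$ rounds, where $D_u$ is the undirected diameter. If the weights are positive and all shortest paths from the sources have at most $h$ edges, we compute betweenness centrality from $k$ sources, with inverse polynomial relative error, in $(k+h)\,n^{o(1)}$ rounds. The single-source algorithm also runs in parallel with almost-linear work and depth $h\,n^{o(1)}$.

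## 1 Introduction

Pipelining lets many shortest path computations share a network at an additive cost. Pontecorvi and Ramachandran [PR18], refining a method of Lenzen and Peleg [LP13], solve the $h$-hop $k$-source shortest path problem, or $(h,k)$-SSP, in $k+h$ rounds in unweighted directed graphs. Each node broadcasts once per source. Running their schedule backwards gives betweenness centrality (BC).

They also pipeline weighted directed acyclic graphs (dags). A node waits for a time given by its *level* in a longest length tree (LLT), and by then its distance is final. They suggest that the technique may apply to other classes of graphs.

General weighted graphs have no such levels. The Bellman–Ford algorithm may revise the distance of a node $h$ times, and so needs $O(kh)$ rounds for $k$ sources. Rounding the weights restores an additive bound, but makes the distances approximate [N14, LP15].

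In this paper we construct a substitute for the LLT levels in general directed graphs. It gives an almost additive bound with no error in the weights.

**Hop-Bounded Shortest Paths.** Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and weights $w$. *Throughout, the weights are integers of absolute value at most $\mathrm{poly}(n)$, and there is no negative cycle.* Let $\delta(s,v)$ be the distance from $s$ to $v$. Let $\delta_h(s,v)$ be the least weight of a walk from $s$ to $v$ with at most $h$ edges, or $\infty$ if there is none. For $1\le h\le n$, an *$h$-estimate* for $(s,v)$ is a value $d$ with
$$\delta_{8h}(s,v)\ \le\ d\ \le\ \delta_h(s,v).$$
An $h$-estimate is never below $\delta(s,v)$. It equals $\delta(s,v)$ if this particular pair has a shortest path with at most $h$ edges.

**Betweenness Centrality.** For positive weights, let $\sigma_{st}$ count the shortest paths from $s$ to $t$, and let $\sigma_{st}(v)$ count those with $v$ as an interior node. For a source set $S$, put $BC_S(v)=\sum_{s\in S}\sum_t \sigma_{st}(v)/\sigma_{st}$, where $t$ ranges over the nodes reachable from $s$. The case $S=V$ is ordinary BC.

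### 1.1 CONGEST Model

Computation proceeds in synchronous rounds, and in each round a node may send $O(\log n)$ bits to each neighbor. Local computation is free. Nodes have distinct $O(\log n)$-bit IDs. They know their incident weights, $n$, a bound on the weights, and the parameters of the problem.

Links are bidirectional, and $D_u$ is the diameter of the underlying undirected graph. A *broadcast* sends one message to all neighbors, or to all outgoing neighbors. "With high probability" (whp) means with probability $1-n^{-C}$ for any desired constant $C$. We write $|P|$ for the number of edges of a walk $P$, and extend functions on edges to walks by summation.

## 2 Our Results

The overhead $\Lambda$ in the following theorems can be taken to be
$$\Lambda=n^{O(1/\sqrt{\log\log n})}=n^{o(1)},\qquad\text{or}\qquad \Lambda=h^{\varepsilon}(\log n)^{O_\varepsilon(1)}\ \text{ for any fixed }\varepsilon>0 .$$
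All the algorithms are randomized and are correct whp.

- **One source.**

**Theorem 1.** *Let $G$ have polynomially bounded integer weights and no negative cycle, and let $s$ be a source. Every node $v$ can compute an $h$-estimate for $(s,v)$ in $h\Lambda$ rounds. Each node broadcasts at most $\Lambda$ times, and only along its outgoing edges.*

- **Many sources.**

**Theorem 2.** *Let $G$ be as in Theorem 1, and let $S$ be a set of $k$ sources.*

1. *$h$-estimates for all pairs in $S\times V$ can be computed in $(k+h)\Lambda$ rounds with $mk\Lambda$ messages.*
2. *Suppose the weights are positive and every shortest path from $S$ has at most $h$ edges. Then all values $BC_S(v)$ can be computed with relative error $1/\mathrm{poly}(n)$ within the same bounds.*
3. *Suppose every node has a shortest path with at most $h$ edges from each of its $r$ nearest sources, with ties broken by ID. Then every node can find these sources and their exact distances in $(r+h)\Lambda+O(D_u)$ rounds.*
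4. *With no assumption on hops, exact distances for $S\times V$ can be computed in $(\sqrt{nk}+n^{2/3})\,n^{o(1)}+O(D_u)$ rounds.*

- **Parallel and sequential computation.**

**Theorem 3.** *For $G$ as in Theorem 1, $h$-estimates from one source to all nodes can be computed on a PRAM with work $(m+n)\Lambda$ and depth $h\Lambda$.*

| Problem | Previous results (rounds) | This paper (rounds) |
|---|---|---|
| $k$ sources, exact on shortest paths with at most $h$ edges | $O(kh)$; $\tilde O(n)$ [BN19]; $2\sqrt{\Delta kh}+k+h$ for nonnegative weights and distances at most $\Delta$ [AR19] | $(k+h)\Lambda$ |
| BC from $k$ sources | $O(k+h)$, unweighted [PR18, H+19] | $(k+h)\Lambda$, weighted |
| $r$ nearest sources, exact | $O(rh)$, see [LP15] | $(r+h)\Lambda+O(D_u)$ |
| Distances from $k\ge n^{1/3}$ sources | $\tilde O(\sqrt{nk}+D_u)$, unweighted or approximate [MR23] | $\sqrt{nk}\,n^{o(1)}+O(D_u)$, weighted and exact |

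*Table 1. Summary, under the assumptions of Theorem 2.*

*Exact versus Relaxed Hop Bounds.* For $h\ge2$, the round bound in Theorem 2(1) is optimal up to $\Lambda$. To see this, join $k$ sources by edges of arbitrary weight to the start of a path with $h-1$ edges. The end of the path must learn all $k$ weights.

Some hop slack is also necessary, as a variant of an example in [LP15] shows. Take a zero-weight path $u_1,\dots,u_h,v_1,\dots,v_h$, and let $n=k+2h$. Give each source $s$ an edge to each $u_i$, of weight $ni+b_{s,i}$ with $0\le b_{s,i}<n$. Then $\delta_{h+1}(s,v_i)=ni+b_{s,i}$. All $kh$ numbers $b_{s,i}$ must cross the edge $(u_h,v_1)$, which takes $\Omega(kh)$ rounds.

The same contrast arises sequentially. Computing $\delta_h$ exactly needs $(mh)^{1-o(1)}$ time under standard fine-grained hypotheses [KP23], whereas Theorem 3 computes $h$-estimates in almost-linear time.

### 2.1 New Techniques

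- **Levels that may fall along costly edges.** LLT levels rise by at least one along every edge. We compute levels that rise by at least $1-A\,c(e)$, where $c(e)$ measures how far the edge is from being tight and $A\le\Lambda$. Such levels suffice for one step of weight scaling.
- **A long computation with a short transcript.** We detect long walks of low cost by nested loops of Boolean searches. These run for more than $h$ rounds. After random shifts, however, the entire history of a node is a union of few boxes in the grid of loop counters, and only its changes are sent. The shifts affect their own later inputs. We control this feedback by alternating two independent copies of every subroutine.
- **Scaling with constant hop slack.** A node at the end of a long, nearly tight walk can be given a value at least as good as any remaining $h$-edge walk to it. We record that value and remove the node. All walks that certify our values therefore stay short.

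### 2.2 Related Work

The closest distributed results are the pipelined algorithm of Agarwal and Ramachandran [AR19] and the short-range algorithm of Huang, Nanongkai and Saranurak [HNS17]. For nonnegative weights and distances at most $\Delta$, the latter takes $O(\Delta z+h)$ rounds with $O(h/z)$ messages per edge, for a parameter $z$ (see [GL18, Lemma 2.3]). Both depend polynomially on $\Delta$. Bernstein and Nanongkai [BN19] compute all pairs distances in $\tilde O(n)$ rounds, a bound that does not shrink with $k$ and $h$.

Exact single-source distances have been obtained from approximate ones in [CM20, CF23, R+23]. Negative weights are treated in [G95, BNW22, CFR22, A+24, HLLZ26]. These works compute unrestricted distances. The restricted shortest path algorithms of [ABK25] relax both criteria by $1+\varepsilon$, while we keep the weight exact and lose a constant factor in hops.

Several ingredients are borrowed. Scaling by potentials follows Goldberg [G95]. Geometric random shifts come from [LS93, MPX13], and our union bound over shapes is an $\varepsilon$-net argument [HW87]. Random priorities are used to limit label changes in [BN19] and in the dag peeling of [CFR22]. Sending only differences indexed by nested loop counters is the idea of differential dataflow [MMII13].

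**Organization of the Paper.** Section 3 reviews the basic tools. Section 4 gives the detector, and Section 5 uses it to compute levels. Sections 6 and 7 prove Theorems 1 and 2. Theorem 3 is proved in the Appendix.

## 3 The Level Schedule for DAGs and Other Tools

**Levels.** In the dag algorithm of [PR18], the level of a node is the largest number of edges on a path ending there. We generalize this as follows. Let $c$ assign a nonnegative integer *cost* to each edge of a subgraph $H$. Call $c$ *admissible* if $c(C)\ge|C|$ for every cycle $C$. For an integer $a\ge1$, define
$$\mathrm{gain}_a(P)=|P|-a\,c(P),\qquad \varphi_a^H(v)=\max\{\mathrm{gain}_a(P): P\text{ is a walk in }H\text{ ending at }v\}.$$
The empty walk is allowed, and we omit the subscript when $a=1$. For admissible costs, $\varphi^H_a$ is finite and nonnegative, and every edge satisfies
$$\varphi_a^H(v)-\varphi_a^H(u)\ge 1-a\,c(u,v).\tag{1}$$
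On a dag with $c=0$, these are the LLT levels.

**Searches.** Suppose the edges have positive integer lengths and some nodes have nonnegative start times. In a *search*, a node broadcasts once, at its earliest arrival time. A broadcast by $u$ at time $t$ offers $v$ the time $t$ plus the length of $(u,v)$. A search to radius $R$ finds all arrival times up to $R$, and a shortest path forest, in $R$ rounds. All our lengths and subgraphs are determined by weights and node labels. One broadcast of the labels therefore lets the head of each edge evaluate them.

**Random delays.** We use the following standard fact [LMR94, G15].

**Lemma 1.** *Consider $k$ independent executions, each started by one source, lasting $T$ rounds, and using at most $C$ broadcasts per node. Whp they can be run together in $O((T+kC)\log n)$ rounds.*

*Proof.* Each source picks a uniform delay in $\{1,\dots,kC\}$. Messages carry the source and its delay, so a node learns the clock of an execution when it first hears from it. Fix the internal random choices of the executions. The number of broadcasts of a node in a given time slot is then a sum of independent indicators with mean at most 1. Whp all these numbers are $O(\log n)$. Give each slot $O(\log n)$ rounds. This reproduces every execution, including its silent rounds. ∎

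**Parameters.** Let $q\ge2$ be an integer, either constant or at most a sufficiently small multiple of $\sqrt{\log\log n}$. Let $\Gamma=\Theta(\log n)$ be a sufficiently large integer, at least 6. Set
$$\kappa=\Gamma\,\lceil h^{1/(q^2-1)}\rceil,\qquad K=5\kappa,\qquad g=40\cdot5^{q^2}\kappa,\qquad \ell_i=K^{qi}\quad(0\le i\le q).$$
Since $\kappa^{q^2-1}\ge 80h$, we have
$$\ell_q/g\ge 2h.\tag{2}$$
Call a quantity *small* if it is at most $h^{O(1/q)}(\log n)^{2^{O(q^2)}}$. The quantities $K^q$, $g^q$ and $\ell_q/h$ are small, and so is any product of constantly many small quantities. We prove the theorems with a small $\Lambda$. The two stated forms follow from $q=\Theta(\sqrt{\log\log n})$ and $q=\Theta(1/\varepsilon)$.

## 4 Detecting Long Walks of Low Cost

This section proves the following lemma. All walks lie in a given subgraph with admissible costs $c$.

**Lemma 2.** *Let $\ell=K^J$ with $0\le J\le q^2$. Given a node set $X$, a procedure $\mathrm{Detect}(X,\ell,c)$ computes a set $Y$ with these properties.*

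*(a) Every walk from $X$ with exactly $\ell$ edges and cost at most $\ell/g$ ends in $Y$.*

*(b) Every node of $Y$ ends a walk from $X$ with at most $g\ell$ edges and gain at least $2\ell/g$.*

*(c) The procedure takes at most $g\ell$ rounds, and whp each node broadcasts $(\log n)^{2^{O(q^2)}}$ times.*

### 4.1 The Nested Loops

The procedure is the operator $F_J$ of Algorithm 1. It is built from *edge steps* $F_0$, *balls* $\mathrm{Ball}_j$ and *loops* $F_{j+1}$. A *$j$-unit* is a composition $\mathrm{Ball}_j\circ F_j\circ\mathrm{Ball}_j$. Each loop $F_{j+1}$ contains two separate $j$-units $U$ and $U'$. The operators thus form a tree with $O(2^J)$ members, in which every loop has six children.

For each ball and each loop in this tree, every node $v$ draws an independent variable $\xi_v$ with $\Pr[\xi_v=i]=2^{-i}$ for $i\ge1$. Its *shift* for that operator is $\eta_v=b\min(\xi_v,\Gamma)$, where the integer $b$ is given below. An operator keeps the same shifts in all its invocations within one call of Detect.

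---
**Algorithm 1.** The operators, on input $X$

$F_0$: return the heads of the zero-cost edges whose tails are in $X$.

$\mathrm{Ball}_j$, with $r=2K^{j+1}$, $b=r/\Gamma$ and $\lambda(e)=1+40\cdot5^{j+1}\kappa\,c(e)$:

1. For $t=0,\dots,2r$, let $Z_t=\{v\in X:t\ge r-\eta_v\}\cup\{v: u\in Z_{t-\lambda(u,v)}\text{ for some edge }(u,v)\}$. Sets with negative index are empty.
2. Return $Z_{2r}$.

$F_{j+1}$, with $b=\kappa/\Gamma$:

1. Set $Y\leftarrow\emptyset$.
2. For $t=1,\dots,3\kappa$, let $Z_t=Y\cup\{v\in X:|t-\kappa-1|\le\eta_v\}$, and then set $Y\leftarrow U'(U(Z_t))$.
3. Return $Y$.

---

For fixed shifts, every operator preserves unions and maps $\emptyset$ to $\emptyset$.

In a direct implementation, each node broadcasts one membership bit in an edge step, and one in each of the $2r$ rounds of a ball. A loop needs no communication of its own. The running time $T_j$ of $F_j$ satisfies $T_0=1$ and $T_{j+1}=6\kappa(T_j+8K^{j+1})$. Hence
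$$T_J\le(6/5)^J(1+240\kappa)K^J\le g\ell.\tag{3}$$

**Lemma 3.** *Let $\theta_j=\kappa^{j-1}/40$. For all choices of shifts, every walk from $X$ with $K^j$ edges and cost at most $\theta_j$ ends in $F_j(X)$.*

*Proof.* For $j=0$ the walk is a zero-cost edge. For $j+1$, divide the walk into $5\kappa$ blocks of $K^j$ edges. Its cost is at most $\kappa\theta_j$, so at least $4\kappa$ blocks cost at most $\theta_j$. Cut the walk into exactly $4\kappa$ consecutive pieces, each containing such a block.

Every subwalk has $\lambda$-length at most $K^{j+1}+40\cdot 5^{j+1}\kappa\,\theta_{j+1}=r$, so a ball can traverse it. By induction, a $j$-unit can therefore traverse any one piece. The first node of the walk enters $Z_{\kappa+1}$. Iterations $\kappa+1,\dots,3\kappa$ then apply exactly $4\kappa$ units. ∎

For the converse, set all shifts to their maximum and unroll the computation into an acyclic circuit of OR gates, with one gate for each membership bit. Any other choice of shifts gives a subcircuit. The shift of $v$ for an operator affects only wires that leave the input gates of that operator at $v$.

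A *run* is a directed path in the full circuit. It traces a walk in the graph, and its gain is the gain of that walk.

**Lemma 4.** *A run from the input to the output of an invocation of $F_j$ has gain at least $\kappa^j$. Any run inside an invocation of $F_j$ has gain at least $-0.1\kappa^j$. For a $j$-unit, the corresponding bounds are $0.8\kappa^j$ and $-0.3\kappa^j$.*

*Proof.* A run inside $\mathrm{Ball}_j$ has $\lambda$-length at most $2r$, and hence cost at most $0.1\kappa^j$. The bounds for a unit thus follow from those for $F_j$. The bounds for $F_0$ are clear.

A run through $F_{j+1}$ enters by iteration $2\kappa+1$. It crosses at least $2\kappa$ units, and so gains at least $\kappa^{j+1}$. Any run inside $F_{j+1}$ consists of complete crossings of units and at most two partial ones. Its gain is at least $-0.6\kappa^j\ge-0.1\kappa^{j+1}$. ∎

We have $\ell/g\le\theta_J$ and $2\ell/g\le\kappa^J$, and a run traces at most $T_J$ edges. Lemmas 3 and 4 and inequality (3) therefore give parts (a) and (b) of Lemma 2.

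### 4.2 The History of a Node

Let $\mathcal P$ be an operator at depth $d$ in the tree. Its invocations are indexed by the counters of the enclosing loops, that is, by the points $\tau$ of the grid $\mathcal T_d=\{1,\dots,3\kappa\}^d$. They occur in lexicographic order. For a node set $O$, define
$$X_{\mathcal P}(O)=\{\tau:\text{the input of invocation }\tau\text{ meets }O\}.$$
If $\mathcal P$ is a ball or a loop, also define
$$Z_{\mathcal P}(O)=\{(\tau,t):Z_t\text{ meets }O\text{ in invocation }\tau\}.$$

The inputs of $\mathcal P$ depend on its own shifts, through its earlier invocations. The next lemma shows that this dependence is acyclic. It is the reason for having two units in each loop.

**Lemma 5.** *Fix the shifts of all operators other than $\mathcal P$. Then $X_{\mathcal P}(\{v\})$ is determined by the $\mathcal P$-shifts of the nodes $u$ with $\varphi(u)<\varphi(v)$.*

*Proof.* The shift of $u$ can matter only if some run leads from an input gate of $\mathcal P$ at $u$ to an input gate of a later invocation of $\mathcal P$ at $v$. Consider the first coordinate in which the two invocations differ. It identifies one invocation of a loop $F_{j+1}$ that contains both, in different iterations.

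The operator $\mathcal P$ belongs to just one of the two units of this loop. So the run crosses the other unit completely at least once. It has at most two partial crossings. By Lemma 4 its gain is at least $0.8\kappa^j-0.6\kappa^j>0$. Hence $\varphi(v)>\varphi(u)$. ∎

A *box* is a product of integer intervals. A set is *$Q$-simple* if it is a union of at most $Q$ boxes. A *signal* is the membership bit of one node in the input, the output, or the sets $Z_t$ of one operator, viewed as a function of $\tau$ or of $(\tau,t)$.

**Lemma 6.** *Whp the support of every signal is $Q$-simple, where $Q=(\log n)^{2^{O(q^2)}}$.*

*Proof.* Whp no variable $\xi_v$ exceeds $\Gamma$. Below, a *failure* is an outcome in which this event holds but the stated conclusion does not. We prove two statements, for numbers $Q_d$ and $f_d$ defined along the way.

- $(A_d)$ Let $\mathcal P$ have depth $d$, and let $O$ be any function of the variables of the operators of depth at least $d$. Then $X_{\mathcal P}(O)$ is $Q_d$-simple, with failure probability at most $f_d$.
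- $(B_d)$ Let $\mathcal P$ be a ball or loop of depth $d$, and let $O$ be any function of the variables of the operators of depth greater than $d$. Then $Z_{\mathcal P}(O)$ is $Q_{d+1}$-simple, with failure probability at most $f_{d+1}$.

The grid $\mathcal T_0$ is a single point, so $(A_0)$ holds with $Q_0=1$ and $f_0=0$.

**$(B_d)$ implies $(A_{d+1})$.** Let $\mathcal P'$ be a child of a loop $\mathcal P$ of depth $d$. Its input is $M(Z_t)$, where $M$ is the composition of the preceding children. Thus $X_{\mathcal P'}(O)=Z_{\mathcal P}(O')$, where $O'=\{u:M(\{u\})\text{ meets }O\}$. This set depends only on variables of depth greater than $d$.

**$(A_d)$ implies $(B_d)$.** Write $X_v=X_{\mathcal P}(\{v\})$. Since operators preserve unions,
$$Z_{\mathcal P}(O)=\bigcup_v X_v\times\{t:D_v(t)\le\eta_v\},\tag{4}$$
where
$$D_v(t)=\begin{cases} r+\mathrm{dist}_\lambda(v,O)-t&\text{for a ball,}\\ \min\{\,|t-i-\kappa-1| : i\ge0,\ (U'\circ U)^i(\{v\})\text{ meets }O\,\}&\text{for a loop.}\end{cases}$$
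Ignore nodes for which $D_v$ is infinite. The remaining functions $D_v$ are 1-Lipschitz, and they depend only on variables of depth greater than $d$.

Divide the range of $t$ into at most $3\Gamma$ windows of at most $b$ consecutive integers, and fix a window $I$. As a subset of the integers, $\{t:D_v(t)\le\eta_v\}$ is a half-line or a union of intervals longer than $b$. It therefore meets $I$ in at most two intervals.

Let $m_v=\min_{t\in I}D_v(t)$. Call $v$ *present* if $b\xi_v\ge m_v$, and *full* if $b\xi_v\ge m_v+b$. Within the window, a node that is not present contributes nothing to (4), and a full node contributes all of $X_v\times I$. Let $W^*$ be the union of $X_v$ over the full nodes. The set of full nodes depends only on variables of depth at least $d$. So $(A_d)$ applies to $W^*$, and also to each $X_v$.

We now bound the number of present nodes with $X_v\not\subseteq W^*$. Fix a $Q_d$-simple set $W\subseteq\mathcal T_d$, and condition on the variables of all operators other than $\mathcal P$. Reveal the variables $\xi_v$ of $\mathcal P$ in nondecreasing order of $\varphi(v)$. By Lemma 5, we know whether $X_v\subseteq W$ before $\xi_v$ is revealed. Given the past, and given that $v$ is present, $v$ is full with probability at least $1/2$. Therefore, for any positive integer $y$,
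$$\Pr[\text{at least }y\text{ present nodes have }X_v\not\subseteq W,\text{ and no full node has }X_v\not\subseteq W]\le2^{-y}.$$

There are at most $(|\mathcal T_d|^2+1)^{Q_d}=n^{O(Q_d)}$ choices of $W$. Take $y=O((Q_d+q^2)\log n)$ large enough. Then the displayed event occurs for no $W$, except with probability $\zeta=n^{-C'q^2}$, where $C'$ is any desired constant.

By definition, no full node has $X_v\not\subseteq W^*$. Hence, barring a failure, fewer than $y$ present nodes have $X_v\not\subseteq W^*$. The part of (4) in the window is then $W^*\times I$ together with at most $2y$ products of a set $X_v$ and an interval. This proves $(B_d)$ with
$$Q_{d+1}=3\Gamma(1+2y)Q_d=O(q^2\log^2n)\,Q_d^2,\qquad f_{d+1}=(n+3\Gamma)f_d+3\Gamma\zeta .$$

Depths are at most $J\le q^2$. So all $Q_d$ are at most $(\log n)^{2^{O(q^2)}}$, and all $f_d$ can be made smaller than any inverse polynomial. Finally, apply the two statements to singletons. For the output of $\mathcal P$ at $v$, apply $(A_d)$ to $O=\{u:v\in\mathcal P(\{u\})\}$. A union bound over the signals completes the proof. ∎

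### 4.3 Reducing the Number of Messages

Let $f$ be a signal on a $d$-dimensional grid, extended by zero outside the grid. A grid point $\tau$ is a *mark* of $f$ if
$$\bigoplus_{E\subseteq\{1,\dots,d\}}f(\tau-\mathbf 1_E)=1,$$
where $\mathbf 1_E$ is the indicator vector of $E$.

In the round in which a node would broadcast $f(\tau)$, it now broadcasts only if $\tau$ is a mark. All other terms of the sum precede $f(\tau)$ lexicographically. The neighbors can therefore recover $f(\tau)$ from the presence or absence of a message.

Suppose the support of $f$ is a union of $Q$ boxes. Each coordinate of a mark must be a lower endpoint of one of the boxes, or an upper endpoint plus one, since otherwise the terms cancel in pairs. So $f$ has at most $(2Q)^d$ marks. Since $d\le J+1$ and there are $O(2^J)$ operators, Lemma 6 gives part (c). This completes the proof of Lemma 2. ∎

## 5 Levels in General Directed Graphs

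Call a subgraph *$(a,\ell)$-thin* if all its walks have $\mathrm{gain}_a<\ell$.

**Observation 7.** *If no walk with exactly $\ell$ edges has $a\,c(P)\le\ell/g$, then the subgraph is $(ag,\ell)$-thin.*

Indeed, any walk splits into blocks of $\ell$ edges, each with negative $\mathrm{gain}_{ag}$, and fewer than $\ell$ further edges.

Put
$$a_i=g^{q-i+1},\qquad A_i=2^i\cdot8g^{q+2}K^{2q},\qquad N=gK^q.$$
All these numbers are small. Algorithm 2 divides a thin subgraph into thinner batches. It computes levels inside all batches at once, and then combines them by a search.

---
**Algorithm 2.** $\mathrm{Levels}(H,i)$, for an $(a_i,\ell_i)$-thin subgraph $H$

1. If $i=0$, return 0 at every node. Otherwise let $R=8N\ell_i$ and $\mu(e)=1+A_ic(e)$.
2. Let $X_0$ be the node set of $H$. For $t=0,\dots,N-1$, let $z_t(v)$ be the $\mu$-distance from $X_t$ to $v$, and find it by a search wherever it is at most $R$. Then set $X_{t+1}=\mathrm{Detect}(\{v:z_t(v)\le R\},\ell_{i-1},a_ic)$.
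3. Repeat $\Theta(\log n)$ times:
   - (a) Choose a common uniform $\rho\in\{0,\dots,R-1\}$. Let $\beta(v)=\max\{t<N:z_t(v)\le\rho\}$.
   - (b) Let $H'$ keep the edges with $\beta(u)=\beta(v)$. Compute $y=\mathrm{Levels}(H',i-1)$.
   - (c) Let $\pi(v)=2(y(v)+\ell_{i-1}\beta(v))$. Search to radius $2N\ell_{i-1}$ on the edges $(u,v)$ with $\beta(u)\le\beta(v)$. Use the lengths $\pi(v)-\pi(u)-1+A_ic(u,v)$, and start each node $v$ at time $\pi(v)$.
   - (d) Each node $v$ records $\pi(v)$ minus its arrival time.
4. Each node returns its largest recorded value.

---

In our application, all nodes of $H$ are within $h$ edges of the source in $G$. The source draws $\rho$ and floods it to all such nodes, using $h$ rounds and one broadcast per node.

**Lemma 8.** *If $c$ is admissible and $H$ is $(a_i,\ell_i)$-thin, then whp Algorithm 2 returns $\varphi^H_{A_i}$. Its number of rounds is a small multiple of $h$, and whp its number of broadcasts per node is small.*

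*Proof.* We use induction on $i$. For $i=0$, no walk has positive $\mathrm{gain}_{a_0}$. Since $A_0\ge a_0$, the answer 0 is correct. Now let $i\ge1$, and write $a=a_i$ and $\ell=\ell_{i-1}$.

*The batches are thin.* A walk of $\mu$-length at most $R$ has $a\,c\le aR/A_i\le\ell/g$. By Lemma 2(b) and induction on $t$, every node of $X_t$ has $\varphi_a^H\ge t\ell/g$. Since $N\ell/g=\ell_i$ and $H$ is thin, $X_N$ is empty.

Suppose a walk in $H'$ has $\ell$ edges and $a\,c\le\ell/g$, and lies in batch $t$. Its first node has $z_t\le R$. By Lemma 2(a), its last node $v$ is in $X_{t+1}$. Then $t+1<N$ and $\beta(v)\ge t+1$, a contradiction. By Observation 7, $H'$ is $(a_{i-1},\ell)$-thin. Thus whp $y=\varphi^{H'}_{A_{i-1}}$, and $0\le y<\ell$.

*The search is valid.* Inside a batch, (1) and $A_i=2A_{i-1}$ give $\pi(v)-\pi(u)\ge2-A_ic(u,v)$. If $\beta(u)<\beta(v)$, then $\pi(v)-\pi(u)\ge2$. So all lengths in Step 3(c) are positive. All start times lie in $[0,2N\ell)$. The lengths telescope, so the value recorded at $v$ is the largest $\mathrm{gain}_{A_i}$ of a walk to $v$ along which $\beta$ never decreases.

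*An optimal walk survives.* Fix a walk $P$ attaining $\varphi^H_{A_i}(v)$. Its gain is nonnegative, so $A_ic(P)\le|P|$. As $A_i\ge2a$, thinness gives $|P|/2\le\mathrm{gain}_a(P)<\ell_i$. Hence $\mu(P)<4\ell_i$.

If $\beta$ decreases along an edge $e=(u,u')$, then $z_t(u)\le\rho<z_t(u')\le z_t(u)+\mu(e)$ for some $t<N$. So $\beta$ decreases somewhere on $P$ with probability at most $N\mu(P)/R\le1/2$. Whp some repetition records the optimum, and no repetition records more.

*Complexity.* There are $O(\log n)^q$ recursive calls in all. Each makes $N$ calls of Detect and $N+O(\log n)$ searches and floods. Each of these takes $O(N\ell_q)$ rounds. Lemma 2(c) and a union bound over the calls finish the proof. ∎

## 6 Hop-Bounded Shortest Paths from One Source

We now prove Theorem 1. Let
$$\ell=\ell_q,\qquad A=A_q,\qquad L=\lceil2g\ell/h\rceil,\qquad B=3AL .$$
Both $L$ and $B$ are small. Multiply all weights by $hB$. Until the last step, weights and distances refer to these scaled values. Let $W\ge1$ be a known integer bound on the absolute edge weights.

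The algorithm maintains a set $U$ of active nodes, an integer potential $p$ on $U$, a positive integer $\Delta$, and a value $d(v)$ at every node. The *slack* of an edge of $G[U]$ is
$$x(u,v)=w(u,v)+p(u)-p(v)+\Delta .$$
A walk from $s$ to a node $t$ is *open* if it has at most $h$ edges and weight less than $d(t)$. There are four invariants.

- **(I1)** All slacks are nonnegative, and $p(s)=0$ if $s\in U$.
- **(I2)** $\delta_{4h}(s,v)\le p(v)$ for $v\in U$.
- **(I3)** $\delta_{8h}(s,v)\le d(v)$ for all $v$, and $d(v)\le p(v)$ for $v\in U$.
- **(I4)** Every open walk lies in $G[U]$.

Initially, a breadth-first search finds the set $U$ of nodes within $h$ edges of $s$. Each such node sets $p(v)$ and $d(v)$ to $W$ times its depth. All other nodes have $d(v)=\infty$ and take no further part. The invariants hold with $\Delta=2W$.

An open walk $P$ to $t$ has $x(P)=w(P)-p(t)+|P|\Delta$. The invariants therefore imply
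$$x(P)<h\Delta\qquad\text{and}\qquad w(P)\ge p(t)-h\Delta.\tag{5}$$

We repeat Algorithm 3 while $\Delta\ge B$.

---
**Algorithm 3.** One scaling phase

1. Let $\gamma=\lfloor\Delta/B\rfloor$ and $R=\lfloor h\Delta/\gamma\rfloor+3\ell$. On $G[U]$, let $c(e)=\lfloor Lx(e)/\Delta\rfloor$.
2. Compute $Y=\mathrm{Detect}(U,\ell,c)$ and $\psi=\mathrm{Levels}(G[U\setminus Y],q)$.
3. Search from $s$ in $G[U\setminus Y]$ to radius $R$, with lengths
$$\lambda(u,v)=\lceil x(u,v)/\gamma\rceil-2+3(\psi(v)-\psi(u)).$$
Let $U'$ be the set of reached nodes whose tree path has at most $4h$ edges. Let $Y'$ be the set of other reached nodes. Both are empty if $s\notin U\setminus Y$.
4. Search from $Y\cup Y'$ in $G[U]$ to radius $R$, with lengths $1+\lfloor x(e)/\gamma\rfloor$. Each reached node $t$ sets $d(t)\leftarrow\min\{d(t),\,p(t)-h\Delta\}$.
5. Each $v\in U'$ computes $p'(v)=p(v)+\gamma\,(\mathrm{dist}_\lambda(s,v)-3\psi(v)+3\psi(s))$ and sets $d(v)\leftarrow\min\{d(v),p'(v)\}$.
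6. Replace $(U,p,\Delta)$ by $(U',p',\Delta-\gamma)$.

---

**Lemma 9.** *The calls in Step 2 meet their assumptions. If they succeed, then $0\le\psi<\ell$ and $\lambda\ge1$.*

*Proof.* A cycle $C$ has $x(C)=w(C)+|C|\Delta\ge|C|\Delta$. So $c(C)\ge(L-1)|C|\ge|C|$, and $c$ is admissible. By Lemma 2(a) and Observation 7, $G[U\setminus Y]$ is $(g,\ell)$-thin, and $a_q=g$. Hence $\psi$ is the function $\varphi_A$ of this subgraph, and $0\le\psi<\ell$. Finally, $x(e)/\gamma\ge3Ac(e)$. With (1), this gives $\lambda(e)\ge3Ac(e)-2+3(1-Ac(e))=1$. ∎

**Lemma 10.** *Every node $t$ reached in Step 4 has $\delta_{8h}(s,t)\le p(t)-h\Delta$.*

*Proof.* Note that $\gamma\ell\le h\Delta/(6Ag)\le h\Delta/100$, and so $\gamma R\le1.03\,h\Delta$. We first show that each node of $Y\cup Y'$ ends a walk in $G[U]$ with at least $4h$ edges and slack at most $1.1\,h\Delta$.

For a node of $Y$, take the walk $P$ from Lemma 2(b). By (2) its gain is at least $4h$. So $|P|\ge4h$ and $c(P)\le|P|\le g\ell$. Its slack is at most $(c(P)+|P|)\Delta/L\le h\Delta$.

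For a node of $Y'$, take the last $4h$ edges of its tree path. Their $\lambda$-length is at most $R$. Since $4h\le\ell$, their slack is at most $\gamma(R+8h+3\ell)\le1.1\,h\Delta$.

The node $t$ is reached from $Y\cup Y'$ by a walk of slack at most $\gamma R$. Join the two walks, and let $P'$ consist of the last $4h$ edges, starting at some $u\in U$. Slacks are nonnegative, so $x(P')\le3h\Delta$. This means that
$$p(u)+w(P')=p(t)+x(P')-4h\Delta\le p(t)-h\Delta .$$
By (I2), there is a walk from $s$ to $u$ with at most $4h$ edges and weight at most $p(u)$. Following it by $P'$ proves the lemma. ∎

**Lemma 11.** *A phase whose calls succeed preserves the invariants.*

*Proof.* Let $\hat w(e)=\gamma(\lceil x(e)/\gamma\rceil-2)$. Since $2\gamma\le\Delta$,
$$x(e)-\Delta\le\hat w(e)\le x(e)-\gamma.\tag{6}$$
The lengths $\gamma\lambda$ differ from $\hat w$ by a potential. So for $v\in U'$, the value $p'(v)-p(v)$ is the $\hat w$-distance from $s$ to $v$ in $G[U\setminus Y]$, and the tree path attains it.

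*(I1).* If $s\in U'$, then $p'(s)=0$. For an edge $e=(u,v)$ of $G[U']$, the triangle inequality and (6) give
$$w(e)+p'(u)-p'(v)\ge x(e)-\Delta-\hat w(e)\ge-(\Delta-\gamma).$$

*(I2).* Let $P$ be the tree path of $v\in U'$. It has at most $4h$ edges. By (6), $p'(v)=p(v)+\hat w(P)\ge p(v)+x(P)-|P|\Delta=w(P)$.

*(I3).* This follows from Lemma 10, the new (I2), and Step 5.

*(I4).* Let $P$ be a walk to $t$ that is open after the phase. It was open before the phase, so it lies in $G[U]$ and satisfies (5).

Every suffix of $P$ has length at most $h+\lfloor h\Delta/\gamma\rfloor\le R$ in Step 4. If $P$ met $Y\cup Y'$, that step would ensure $d(t)\le p(t)-h\Delta\le w(P)$, and $P$ would not be open. So $P$ avoids $Y\cup Y'$.

By (5) and (6), $\lambda(P)\le x(P)/\gamma+3\ell\le h\Delta/\gamma+3\ell$. As $\lambda(P)$ is an integer, it is at most $R$. Step 3 therefore reaches every node of $P$, and all these nodes are in $U'$. ∎

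*Proof of Theorem 1.* In every phase $\gamma\ge\Delta/(2B)$. So there are $O(B\log n)$ phases, and $R\le2Bh+3\ell$. By Lemmas 2 and 8, whp all calls succeed, the total number of rounds is a small multiple of $h$, and the number of broadcasts per node is small. A node that would exceed this number stops, so the bounds always hold.

The timetable depends only on the known parameters. All labels are polynomially bounded integers, and all messages follow edge directions.

At the end $\Delta<B$, and each node $t$ outputs $\lfloor d(t)/(hB)\rfloor$. Let $P$ be a walk from $s$ to $t$ with at most $h$ edges. If $P$ is not open, then $d(t)\le w(P)$. If $P$ is open, then (I3) and (5) give $d(t)\le p(t)<w(P)+hB$. All scaled walk weights are multiples of $hB$. So, in the original weights, the output is at most $\delta_h(s,t)$. By (I3) it is at least $\delta_{8h}(s,t)$. ∎

## 7 Multiple Sources and BC

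We prove the four parts of Theorem 2 in order. Logarithmic factors are absorbed into $\Lambda$.

### 7.1 The $(h,k)$-SSP Problem

Apply Lemma 1 to $k$ executions of the algorithm of Theorem 1. This proves part 1.

### 7.2 Accumulation and BC Computation

Under the assumption of part 2, part 1 gives exact distances. Neighbors exchange them in $k$ rounds. Each node then knows its predecessors and successors in the shortest path dag of every source. These dags have depth at most $h$.

For each source $s$ we use the delayed search and the timestamp reversal of [PR18]. Start with $\sigma_{ss}=1$. Once a node $v$ has heard from all its predecessors, it broadcasts the sum $\sigma_{sv}$ of their counts. This happens at a time $\tau_{sv}\le h$. At time $2h+1-\tau_{sv}$, it broadcasts
$$M_s(v)=1/\sigma_{sv}+\sum_{u\text{ a successor of }v}M_s(u).$$
Successors have larger timestamps, so their values have already arrived. By Brandes' recurrence [B01], a source $s\ne v$ contributes $\sigma_{sv}\sum_uM_s(u)$ to $BC_S(v)$, where $u$ ranges over the successors of $v$. Each node broadcasts twice per source, so Lemma 1 gives $O((k+h)\log n)$ rounds.

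As in [H+16], values are sent in floating point with $O(\log n)$ bits. Each message then incurs a relative rounding error of at most $\epsilon=1/\mathrm{poly}(n)$. Only sums, products and reciprocals of positive values occur. The total relative error is therefore $O(h\epsilon)$, which proves part 2.

### 7.3 Source Detection

Let the IDs lie in $\{1,\dots,I\}$, and multiply the weights by $I+1$. The *key* of a source $s$ at $v$ is $(I+1)\delta(s,v)+\mathrm{ID}(s)$, where $\delta$ is the original distance. The nearest sources are those with the $r$ smallest finite keys, or all sources with finite keys if there are fewer than $r$.

Perform $\Theta(r\log n)$ trials. In each trial, sample every source with probability $1/(2r)$. Join a virtual source to each sampled $s$ by an edge of weight $\mathrm{ID}(s)$, and apply Theorem 1 with hop bound $h+1$.

The virtual source has no incoming edges, so its messages depend only on its random choices. These occupy a small number of words per trial. A leader distributes them, together with the delays of Lemma 1, in $O(D_u+r\Lambda)$ rounds. The real sources can then simulate the virtual one.

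If a trial samples one of the nearest sources of $v$, then $v$ obtains the least sampled key exactly. Otherwise its value exceeds the keys of all its nearest sources. Each nearest source is the only one of them sampled with probability at least $1/(4r)$. So whp the $r$ smallest distinct finite values at $v$ are the required keys. This proves part 3.

### 7.4 Unrestricted Distances

We use the sampling method of Ullman and Yannakakis [UY91]. Let $h=\lceil\max\{\sqrt{nk},n^{2/3}\}\rceil$. Place each node in a set $T$ with probability $\Theta((\log n)/h)$. Fix one shortest path for each reachable pair. Whp $|T|=\tilde O(n/h)$, and $T$ cuts each of these paths into shortest subpaths with at most $h$ edges.

Apply part 1 with source set $S\cup T$. Send all estimates for $(S\cup T)\times T$ to every node over a breadth-first tree. There are $\tilde O((k+n/h)\,n/h)=\tilde O(h)$ of them.

No estimate is below the true distance, and the estimates for the subpaths above are exact. Each node $v$ can therefore compute its distances from $S$ locally, using these values and its own estimates. The total is $h\,n^{o(1)}+O(D_u)$ rounds, which proves part 4. ∎

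## 8 Conclusion

The additive bound of unweighted pipelining extends to polynomially bounded integer weights without negative cycles. The price is randomization, a factor $n^{o(1)}$, and a constant slack in the hop bound.

Three questions remain. The exponent of $\log n$ in our overhead grows exponentially with $1/\varepsilon^2$, and we do not know whether polylogarithmic overhead is possible for $h$-estimates. We do not know whether the hop slack can be lowered from 8 to $1+\varepsilon$. Finally, the schedules of [PR18] are deterministic, and we have no deterministic counterpart of Lemma 6.

## References

- [A+24] V. Ashvinkumar, A. Bernstein, N. Cao, C. Grunau, B. Haeupler, Y. Jiang, D. Nanongkai, H.-H. Su. Parallel, distributed, and quantum exact single-source shortest paths with negative edge weights. ESA 2024.
- [ABK25] V. Ashvinkumar, A. Bernstein, A. Karczmarz. Faster approximation algorithms for restricted shortest paths in directed graphs. SODA 2025.
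- [AR19] U. Agarwal, V. Ramachandran. Distributed weighted all pairs shortest paths through pipelining. IPDPS 2019. See also arXiv:1807.08824.
- [B01] U. Brandes. A faster algorithm for betweenness centrality. J. Math. Sociol. 25(2), 2001.
- [BN19] A. Bernstein, D. Nanongkai. Distributed exact weighted all-pairs shortest paths in near-linear time. STOC 2019. arXiv:1811.03337.
- [BNW22] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.
- [CF23] N. Cao, J. Fineman. Parallel exact shortest paths in almost linear work and square root depth. SODA 2023.
- [CFR22] N. Cao, J. Fineman, K. Russell. Parallel shortest paths with negative edge weights. SPAA 2022.
- [CM20] S. Chechik, D. Mukhtar. Single-source shortest paths in the CONGEST model with improved bound. PODC 2020.
- [G15] M. Ghaffari. Near-optimal scheduling of distributed algorithms. PODC 2015.
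- [G95] A. Goldberg. Scaling algorithms for the shortest paths problem. SIAM J. Comput. 24(3), 1995.
- [GL18] M. Ghaffari, J. Li. Improved distributed algorithms for exact shortest paths. STOC 2018. arXiv:1712.09121.
- [H+16] Q.-S. Hua et al. Nearly optimal distributed algorithm for computing betweenness centrality. ICDCS 2016.
- [H+19] L. Hoang et al. A round-efficient distributed betweenness centrality algorithm. PPoPP 2019.
- [HLLZ26] I. Hair, G. Li, J. Li, J. Zhang. Bellman-Ford in almost-linear time. arXiv:2607.19346.
- [HNS17] C.-C. Huang, D. Nanongkai, T. Saranurak. Distributed exact weighted all-pairs shortest paths in $\tilde O(n^{5/4})$ rounds. FOCS 2017.
- [HW87] D. Haussler, E. Welzl. $\varepsilon$-nets and simplex range queries. Discrete Comput. Geom. 2, 1987.
- [KP23] T. Kociumaka, A. Polak. Bellman-Ford is optimal for shortest hop-bounded paths. ESA 2023.
- [LMR94] F. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. Combinatorica 14(2), 1994.
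- [LP13] C. Lenzen, D. Peleg. Efficient distributed source detection with limited bandwidth. PODC 2013.
- [LP15] C. Lenzen, B. Patt-Shamir. Fast partial distance estimation and applications. PODC 2015. arXiv:1412.7922.
- [LS93] N. Linial, M. Saks. Low diameter graph decompositions. Combinatorica 13(4), 1993.
- [MMII13] F. McSherry, D. Murray, R. Isaacs, M. Isard. Differential dataflow. CIDR 2013.
- [MPX13] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.
- [MR23] V. Manoharan, V. Ramachandran. Improved approximation bounds for minimum weight cycle in the CONGEST model. arXiv:2308.08670.
- [N14] D. Nanongkai. Distributed approximation algorithms for weighted shortest paths. STOC 2014.
- [PR18] M. Pontecorvi, V. Ramachandran. Distributed algorithms for directed betweenness centrality and all pairs shortest paths. arXiv:1805.08124.
- [R+23] V. Rozhoň, B. Haeupler, A. Martinsson, C. Grunau, G. Zuzic. Parallel breadth-first search and exact shortest paths and stronger notions for approximate distances. STOC 2023.
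- [UY91] J. Ullman, M. Yannakakis. High-probability parallel transitive-closure algorithms. SIAM J. Comput. 20(1), 1991.

## 9 Appendix: Proof of Theorem 3

We simulate the algorithm of Theorem 1 without spending work on silent nodes.

**Bounded degree.** Attach a zero-weight binary in-tree and out-tree to each node. Give these trees one leaf per incident edge, with all leaves at depth $\lceil\log_2n\rceil$, and move each edge to its two leaves. The new graph has size $O((m+n)\log n)$, and its in-degrees and out-degrees are at most 2.

Each original edge corresponds to exactly $2\lceil\log_2n\rceil+1$ new edges. Multiplying $h$ by this number preserves the meaning of an $h$-estimate between original nodes. If necessary, add isolated nodes so that the hop bound is at most the number of nodes.

**Events.** Keep the pending events in a batch-parallel search tree, ordered by time. One time step costs polylogarithmic depth, and polylogarithmic work per event. Searches, floods and label exchanges create $O(1)$ events per node. It remains to simulate Detect.

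**Signals.** Store each signal by its marks. Its value at $\tau$ is the parity of the number of marks $\tau'\le\tau$, in the coordinatewise order. By Lemma 6 and Section 4.3, whp every signal has at most $M=(2Q)^{J+1}$ marks.

In Algorithm 1, each signal other than the initial input is the OR of at most three *terms*. A term is obtained from a signal at the same node, or at an incoming neighbor, in one of four ways:

1. by copying it;
2. by delaying its last coordinate;
3. by taking its product with an interval in a new last coordinate;
4. by fixing its last coordinate at the final value.

On marks, these operations respectively copy each mark, translate it, replace it by at most two marks, and project it with cancellation modulo 2. So each new mark causes $O(1)$ updates to terms. When a signal is due to be evaluated at $\tau$, all marks $\tau'\le\tau$ of its terms are known.

Suppose a signal has a mark at $\tau$. Then for every coordinate $i$, one of its terms has a mark $\tau'\le\tau$ with $\tau'_i=\tau_i$. Otherwise, at every point $\tau''\le\tau$ with $\tau''_i=\tau_i$, decreasing coordinate $i$ by one would change no term. It would not change their OR either, and the sum defining the mark would vanish.

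For each signal, we therefore keep the values seen so far in each coordinate among the marks of its terms. We schedule a test at every point in the product of these sets whose time has not yet passed. This finds all marks, using at most $(6M)^{J+1}$ tests per signal. Each test takes $2^{O(J)}M$ operations.

These quantities are $(\log n)^{2^{O(q^2)}}$, and hence small. The whole algorithm makes a small number of calls of Detect, searches and floods, and its number of time steps is a small multiple of $h$. The work is therefore $(m+n)\Lambda$ and the depth is $h\Lambda$. ∎
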